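\documentclass{amsproc}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\linspan}{\operatorname{span}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calK}{\mathcal K}

\begin{document}

\title{Scalable Subframes and Extremal Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 42C15, 52C10; Secondary 15A45, 60D05}
\keywords{Scalable frames, minimal scalings, orthonormal bases, Lenz construction, random frames}

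\begin{abstract}
Scalable frames with fewer than $N(N+1)/2$ vectors in $\R^N$ are known to be nowhere dense. We study how rare
they have to be among the subsets of one given frame. For fixed $m\ge N\ge2$ and a frame of $M\to\infty$ pairwise
non-parallel vectors, we show that a positive proportion of the $m$-element subsets can be scalable if and only
if $m\ge 3N/2$. For even $N$ and $N\le m\le 3N/2$, the largest possible number of scalable $m$-element subsets is
asymptotic to
$$
\binom{N/2}{m-N}\,3^{N-m}\,(M/N)^{2m-3N/2}.
$$
For odd $N$ we determine this number up to a factor of order $\sqrt M$. The proof rests on a sharp inequality: the number of
orthonormal bases in a unit-norm frame without parallel vectors is at most the square root of the determinant of
its frame operator. We also find the least number of independent samples that can be scalable with positive
probability, both for non-atomic distributions and for distributions vanishing on hyperplanes.
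\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A frame for $\R^N$ represents each signal by more coefficients than are strictly needed, and reconstruction
from these coefficients is best conditioned when the frame is tight; see \cite{ck}. A frame which becomes tight
after its vectors are multiplied by suitable scalars is called \emph{scalable} \cite{kopt}. Some of the scalars
may vanish, so a scaling also selects a subframe.

Kutyniok, Okoudjou and Philipp \cite{kop} studied the size of this subframe. They called a frame
\emph{$m$-scalable} if some $m$ of its vectors form a scalable frame, and they proved that a scaling never
needs more than $N(N+1)/2$ vectors. In the other direction, they showed that for $m<N(N+1)/2$ the scalable
frames with $m$ vectors form a nowhere dense set \cite[Theorem 4.2]{kop}. Accordingly, $m$ independent uniformly
distributed unit vectors are scalable with positive probability exactly when $m\ge N(N+1)/2$
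\cite[Theorem 4.9]{ckopw}.

Thus a generic frame has no small scalable subframes. Frames with additional structure may have many, and one can
ask how far the theorem on nowhere density extends to them: \emph{How many of the $m$-element subsets of a frame
with $M$ vectors can be scalable?} Parallel vectors have to be excluded here, since repeating an orthonormal
basis produces of the order of $M^m$ scalable subsets for every $m\ge N$.

The minimal scalable subsets correspond to the vertices of the polytope of all scalings \cite{cc}. Their total
number was bounded by $\binom M{r+1}$ in \cite[Theorem 3.3]{cdknsz}, where $r<N(N+1)/2$ is the rank of the
Gramian of the diagram vectors. That estimate does not distinguish between subsets of different sizes. For $m=N$
the question asks for the number of orthonormal bases, and so it is a special case of the Erd\H os--Purdy problem on
congruent simplices; see \cite{as}. For $N\ge4$, the work of Frankl and Kupavskii \cite{fk} on that problem gives the
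bound $O(M^{3N/4+\varepsilon})$. Asymptotically sharp counts of regular simplices were obtained in \cite{cdl,cl} for
simplices with at most $N/2$ vertices, which excludes bases. The extremal examples in these papers are versions of the
\emph{Lenz construction}, in which the points lie on mutually orthogonal circles. Our extremal frames
are of the same kind.

We obtain three results for frames without parallel vectors. First, a unit-norm frame with frame operator $S$
contains at most $\sqrt{\det S}\le(M/N)^{N/2}$ orthonormal bases, and we find all cases of equality
(Theorem~\ref{t:onb}). Second, for fixed $N\ge2$ and $N\le m\le 3N/2$, the proportion of scalable $m$-element subsets
is $O(M^{m-3N/2})$, while for $m\ge3N/2$ it can stay bounded away from zero (Theorem~\ref{t:main}). So the threshold
$N(N+1)/2$ of \cite{kop} drops to $3N/2$ when all frames are admitted, and no further. For even $N$ and $m\le 3N/2$ we
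determine the maximum asymptotically, including the leading constant. For odd $N$ and $m<3N/2$ we reduce its order of
magnitude to the case of orthonormal bases, which leaves a gap of order $\sqrt M$ unless $m=(3N-1)/2$.
Third, we consider independent samples from a distribution on the sphere. The least number of samples that can be
scalable with positive probability is $\lceil 3N/2\rceil$ among non-atomic distributions and $2N-1$ among distributions
that vanish on hyperplanes (Theorem~\ref{t:random}).

Section~\ref{sec:prelim} contains the definitions and two elementary lemmas. Orthonormal bases are counted in
Section~\ref{sec:onb} and general scalable subframes in Section~\ref{sec:count}. Random frames are the subject of
Section~\ref{sec:random}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $P_W$ denotes the orthogonal projection onto a subspace $W$. Planes and hyperplanes
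are always linear subspaces. In asymptotic statements $M$ tends to infinity, and the constants implied by $O$, $\lesssim$ and
$\asymp$ depend only on $N$ and $m$. A finite spanning set $\Phi\subset\R^N$ is a \emph{frame}, and its
\emph{frame operator} is $S_\Phi=\sum_{v\in\Phi}vv^T$. The frame is \emph{tight} if $S_\Phi$ is a multiple of the identity.

\begin{defn}
A finite subset $\Psi$ of a Euclidean space $V$ is \emph{scalable} for $V$ if there are \emph{weights} $c_v\ge0$ with
$\sum_{v\in\Psi}c_vvv^T=\Id_V$. It is \emph{minimal} if, in addition, no proper subset is scalable for $V$.
Unless another space is named, $V=\R^N$.
\end{defn}

Scalability does not depend on the lengths of the nonzero vectors, so we normalize them.

\begin{defn}
A finite set of unit vectors is \emph{simple} if no two of them are parallel. For a simple set $\Phi\subset\R^N$, let
$s_m(\Phi)$ be the number of its scalable subsets with $m$ elements. For $N\ge2$, let $s(M,N,m)$ be the maximum of
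$s_m(\Phi)$ over all simple sets $\Phi\subset\R^N$ with $M$ elements. Finally, let $b(M,d)$ be the largest number of
orthonormal bases of $\R^d$ in a simple set with at most $M$ elements, with $b(M,0)=1$.
\end{defn}

Bases are unordered throughout. A frame $\Phi$ is $m$-scalable in the sense of \cite{kop} exactly when $s_m(\Phi)\ge1$.
The following facts are standard; compare \cite{cc}.

\begin{lem}\label{l:minimal}
Let $\Psi\subset\R^N$ be a minimal scalable set with weights $c_v$.
\begin{enumerate}
\item[{\rm(i)}] All $c_v$ are positive, and the matrices $vv^T$, $v\in\Psi$, are linearly independent.
\item[{\rm(ii)}] If $\Psi$ is partitioned into sets $\Psi_1,\dots,\Psi_r$ whose spans $V_1,\dots,V_r$ form a direct sum,
then these spans are mutually orthogonal, and $\Psi_i$ is a minimal scalable set for $V_i$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Positivity is clear. If $\sum z_vvv^T=0$ with some $z_v>0$, take the largest $t$ for which all $c_v-tz_v$ are
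nonnegative. These numbers are weights and one of them vanishes, contradicting minimality.

(ii) Put $S_i=\sum_{v\in\Psi_i}c_vvv^T$. For $x\in V_i$ we have $x=\sum_lS_lx$ with $S_lx\in V_l$. Hence $S_ix=x$, and
$S_lx=0$ for $l\ne i$. As the weights are positive, the latter means $x\perp V_l$. A proper scalable subset of $\Psi_i$
would give a proper scalable subset of $\Psi$.
\end{proof}

In particular, $N$ unit vectors are scalable if and only if they form an orthonormal basis. In the plane, the counting
problem reduces to the classical count of cyclic triples in a tournament \cite{kb}.

\begin{lem}\label{l:plane}
A simple set of $q$ vectors in a plane contains at most $q/2$ orthonormal bases and at most $q^3/24$ minimal scalable triples
for that plane. If $q=2k$ and the vectors span equally spaced lines, then these numbers are $k$ and $k^3/3+O(k^2)$.
\end{lem}

\begin{proof}
Send $(\cos\theta,\sin\theta)$ to the point $(\cos2\theta,\sin2\theta)$. We obtain $q$ distinct points on the circle. A subset
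is scalable if and only if the convex hull of its image contains the origin, and orthonormal bases correspond to antipodal
pairs. This gives the statements on bases.

Orient each pair of points counterclockwise along the shorter arc, and orient antipodal pairs arbitrarily. The minimal scalable triples
are the cyclic triples without an antipodal pair. If $d_1,\dots,d_q$ are the outdegrees, then the number of cyclic triples is
$\binom q3-\sum_i\binom{d_i}2$. Since $\sum_id_i=\binom q2$, convexity bounds this by $(q^3-q)/24$. For equally spaced lines we have
$d_i\in\{k-1,k\}$, and only $O(k^2)$ triples contain an antipodal pair.
\end{proof}

\section{Orthonormal Bases and the Frame Operator}\label{sec:onb}

In this section we treat the case $m=N$. The later applications require a version with weights, so we begin with that.

\subsection{A Determinant Inequality}

For numbers $w_v\ge0$ and a set $A$ of vectors we write $w(A)=\prod_{v\in A}w_v$.

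\begin{prop}\label{p:det}
Let $\Phi$ be a simple set in a $d$-dimensional Euclidean space $V$, and let $w_v\ge0$ for $v\in\Phi$. Then
$$
\sum_{B}w(B)\;\le\;\sqrt{\det\Big(\sum_{v\in\Phi}w_v^2\,vv^T\Big)},
$$
where $B$ runs over the orthonormal bases of $V$ contained in $\Phi$.
\end{prop}

\begin{proof}
For a subspace $W\subset V$, let $Z(W)$ be the sum of $w(B)$ over the orthonormal bases $B\subset\Phi$ of $W$, and let
$$
D(W)=\sum_{A\subset\Phi\cap W,\ \#A=\dim W}\vol(A)^2\,w(A)^2 .
$$
Here $\vol(A)$ is the $\#A$-dimensional volume of the parallelepiped spanned by $A$. By the Cauchy--Binet formula, $D(V)$ is the
determinant in the statement. We prove $Z(V)^2\le D(V)$ by induction on $d$. For $d=0$ both sides equal $1$.

Let $d\ge1$ and put $z_v=Z(v^\perp)$. The bases containing $v$ contribute $w_vz_v$ to $Z(V)$. Any two orthonormal bases $B,B'$
satisfy $\sum_{u\in B}\sum_{v\in B'}\ip uv^2=d$. Multiplying by $w(B)w(B')$ and summing over $B$ and $B'$, we get
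\begin{equation}\label{e:cs}
d\,Z(V)^2=\sum_{u,v\in\Phi}\ip uv^2\,w_uz_u\,w_vz_v\;\le\;\sum_{u,v\in\Phi}\ip uv^2\,w_u^2z_v^2 .
\end{equation}
The inequality follows from $2(w_uz_v)(w_vz_u)\le w_u^2z_v^2+w_v^2z_u^2$ and symmetry.

By induction, $z_v^2\le D(v^\perp)$. If $A\subset v^\perp$ is linearly independent with $d-1$ elements, then $|\ip uv|$ is the distance from $u$ to
$\linspan A$. Hence $\ip uv^2\vol(A)^2$ equals $\vol(A\cup\{u\})^2$ for $u\notin A$, and it vanishes for $u\in A$. Therefore
\begin{equation}\label{e:last}
d\,Z(V)^2\le\sum_{v\in\Phi}\ \sum_{\substack{A\subset\Phi\cap v^\perp\\ \#A=d-1}}\ \sum_{u\in\Phi\setminus A}
\vol(A\cup\{u\})^2\,w(A\cup\{u\})^2\;\le\;d\,D(V).
\end{equation}
For the last step, note that an independent set $A$ with $d-1$ elements is orthogonal to at most one $v\in\Phi$, because $\Phi$ is simple,
and that each $d$-element set can be written as $A\cup\{u\}$ in $d$ ways.
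\end{proof}

\begin{rem}
Proposition~\ref{p:det} may be viewed as a counting analogue of the Brascamp--Lieb inequality for the columns of a random orthogonal
matrix \cite{bclm}, which also bounds a product over an orthonormal basis by $L^2$-norms. That inequality is not used here.
\end{rem}

\subsection{The Largest Number of Orthonormal Bases}

We can now state the first main result.

\begin{thm}\label{t:onb}
Every simple frame $\Phi$ with $M$ vectors in $\R^N$ satisfies
$$
s_N(\Phi)\le\sqrt{\det S_\Phi}\le(M/N)^{N/2}.
$$
The first inequality is an equality if and only if $\R^N$ is an orthogonal sum of lines and planes such that $\Phi$ is a union of
orthonormal bases of the summands. Both are equalities if and only if either $\Phi$ is an orthonormal basis, or $N$ is even and $\Phi$
consists of $M/N$ orthonormal bases of each of $N/2$ mutually orthogonal planes.
\end{thm}

\begin{proof}
The first inequality is Proposition~\ref{p:det} with $w\equiv1$. The second is the inequality between the arithmetic and geometric means, as
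$\Tr S_\Phi=M$. It is an equality exactly when $\Phi$ is tight.

If $\Phi$ is a union of orthonormal bases of lines and planes as described, and the planes carry $k_1,\dots,k_r$ bases, then
$s_N(\Phi)=k_1\cdots k_r$ and $\det S_\Phi=(k_1\cdots k_r)^2$. Such a frame is tight exactly in the two cases listed. It remains to show that
$s_N(\Phi)^2=\det S_\Phi$ forces this structure.

Call a subspace a \emph{flat} if it is spanned by a subset of $\Phi$. Since $\Phi$ spans $\R^N$, equality in the last step of \eqref{e:last}
shows that every flat of dimension $N-1$ is of the form $v^\perp$ with $v\in\Phi$. Every proper flat is an intersection of flats of dimension $N-1$,
so the orthogonal complement of a flat is a flat. Sums of flats are flats, and hence so are intersections. In particular, for $x,v\in\Phi$
the vector $P_{v^\perp}x$, which spans $\linspan\{x,v\}\cap v^\perp$, is a multiple of a vector in $\Phi$.

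Let $u,v\in\Phi$ be distinct and not orthogonal, and let $\Pi$ be their span. We claim that $\Phi\subset\Pi\cup\Pi^\perp$. Otherwise some $x\in\Phi$
has the form $y+z$ with $0\ne y\in\Pi$ and $0\ne z\in\Pi^\perp$. Exchanging $u$ and $v$ if necessary, we may assume $y\notin\R v$.
The operator $T=P_{u^\perp}P_{v^\perp}$ fixes $\Pi^\perp$. On $\Pi$ it has kernel $\R v$ and the eigenvalue $\lambda=\ip uv^2\in(0,1)$. Thus the vectors
$T^kx=\lambda^{k-1}Ty+z$, $k\ge1$, are pairwise non-parallel. Each is a multiple of a vector in $\Phi$, which is impossible.

By the claim, the planes spanned by non-orthogonal pairs in $\Phi$ are mutually orthogonal, and a vector of $\Phi$ outside these planes is orthogonal to
all others. For such a plane $\Pi$ and $v\in\Phi\cap\Pi$, the line $\Pi\cap v^\perp$ is a flat. So $\Phi\cap\Pi$ is a union of orthonormal bases of $\Pi$.
\end{proof}

In the next section we will use the following consequence for varying inner products.

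\begin{cor}\label{c:count}
Let $\Phi\subset\R^N$ be a simple set with at most $M$ vectors, and let $W$ be a $d$-dimensional subspace equipped with an arbitrary inner product.
Then $\Phi$ contains at most $M^{d/2}$ orthogonal bases of $W$. If $A\subset\Phi$ and $k\in\{1,2\}$, then at most
$$
2\,(\#A)^{k/2}M^{(d-k)/2}
$$
of these bases have $k$ or more vectors in $A$.
\end{cor}

\begin{proof}
We may assume that $d\ge1$ and $A\ne\emptyset$. Normalize the vectors of $\Phi\cap W$ in the given inner product. By Proposition~\ref{p:det} and the
inequality of the means, $\sum_Bw(B)\le\big(\frac1d\sum_vw_v^2\big)^{d/2}$. For the first claim take $w\equiv1$. For the second take
$w_v=(M/\#A)^{1/2}\ge1$ on $A$ and $w_v=1$ elsewhere. Each basis in question then has $w(B)\ge(M/\#A)^{k/2}$, and the right-hand side is at most
$(2M/d)^{d/2}\le2M^{d/2}$.
\end{proof}

\section{The Number of Scalable Subframes}\label{sec:count}

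We now turn to general $m$, which we write as $m=N+j$. Note that $N/2+2j=2m-3N/2$, and that this is less than $m$ exactly when $m<3N/2$.

\begin{thm}\label{t:main}
Fix $N\ge2$ and $m=N+j$ with $j\ge0$.
\begin{enumerate}
\item[{\rm(i)}] If $N$ is even and $j\le N/2$, then
$$
s(M,N,m)=\big(1+O(M^{-1/4})\big)\binom{N/2}{j}\,3^{-j}\Big(\frac MN\Big)^{N/2+2j}.
$$
\item[{\rm(ii)}] If $N$ is odd and $j<N/2$, then $s(M,N,m)\asymp M^{3j}\,b(M,N-2j)$. In particular,
$$
M^{N/2+2j-1/2}\lesssim s(M,N,m)\lesssim M^{N/2+2j},
$$
and $s(M,N,m)\asymp M^{m-1}$ when $j=(N-1)/2$.
\item[{\rm(iii)}] If $j\ge N/2$, then $s(M,N,m)\asymp M^m$.
\end{enumerate}
Statements {\rm(i)} and {\rm(ii)} remain true if only minimal scalable subsets are counted.
\end{thm}

The upper bounds are proved in two steps. We first show that, apart from a lower order term, only subframes of one particular shape occur.
Then we count the subframes of that shape.

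\subsection{Reduction to Split Subframes}\label{ss:split}

Let $\Psi\subset\R^N$ be a simple minimal scalable set with $N+j$ vectors and weights $c_v$. Fix a basis $B\subset\Psi$ of $\R^N$, put
$E=\Psi\setminus B$, and define
$$
K=\Id-\sum_{e\in E}c_e\,ee^T=\sum_{a\in B}c_a\,aa^T .
$$
This matrix is positive definite. The $N$ vectors $\sqrt{c_a}\,K^{-1/2}a$, $a\in B$, have frame operator $\Id$, so they are orthonormal. Thus
\begin{equation}\label{e:orth}
\ip{K^{-1}a}{b}=\delta_{ab}/c_a,\qquad a,b\in B.
\end{equation}
In other words, once $E$ and its weights are known, $B$ is an orthogonal basis for a known inner product. We show next that a few vectors of $B$ nearly determine these weights.

Expand each $e\in E$ as $e=\sum_{a\in B}\alpha_{ae}\,a$, and let $A_e=\{a\in B:\alpha_{ae}\ne0\}$. Since $\Psi$ is simple, $\#A_e\ge2$. By \eqref{e:orth},
\begin{equation}\label{e:alpha}
\ip{K^{-1}a}{e}=\alpha_{ae}/c_a,\qquad a\in B,\ e\in E.
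\end{equation}
For each pair $\{a,b\}$ of distinct vectors in $B$ put $\gamma_{ab}=(\alpha_{ae}\alpha_{be})_{e\in E}\in\R^E$. We call a set $\Gamma$ of $j$ such pairs
\emph{determining} if the corresponding vectors $\gamma_{ab}$ form a basis of $\R^E$.

\begin{lem}\label{l:weights}
In this situation the following statements hold.
\begin{enumerate}
\item[{\rm(i)}] If $\Gamma$ is determining, then $(c_e)_{e\in E}$ lies in a set of at most $N^j$ points which depends only on $E$ and $\Gamma$.
\item[{\rm(ii)}] Either some determining set contains two pairs with a common vector, or the sets $A_e$, $e\in E$, are pairwise disjoint.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We may assume $j\ge1$. For $t\in\R^E$ let $K(t)=\Id-\sum_et_e\,ee^T$, and consider the $j$ polynomials
$$
f_{ab}(t)=\ip{\adj(K(t))\,a}{b},\qquad\{a,b\}\in\Gamma,
$$
where $\adj$ denotes the adjugate. They have degree less than $N$ and depend only on $E$ and $\Gamma$. At $t=(c_e)_{e\in E}$ they vanish by \eqref{e:orth}.
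At the same point, \eqref{e:orth} and \eqref{e:alpha} give
$$
\frac{\partial f_{ab}}{\partial t_e}=\det K\cdot\ip{K^{-1}a}{e}\ip{K^{-1}b}{e}=\frac{\det K}{c_ac_b}\,\alpha_{ae}\alpha_{be}.
$$
So the Jacobian is invertible, and $(c_e)_{e\in E}$ is an isolated common zero, also over the complex numbers. By B\'ezout's theorem, the number of isolated
common zeros of $j$ polynomials in $j$ variables is at most the product of their degrees.

(ii) The vectors $\gamma_{ab}$ span $\R^E$. Indeed, if $z\in\R^E$ is orthogonal to all of them, then $\sum_ez_e\,ee^T$ is a linear combination of the matrices $aa^T$,
$a\in B$, and Lemma~\ref{l:minimal}(i) yields $z=0$. Hence any linearly independent family of vectors $\gamma_{ab}$ extends to a determining set.

Suppose that the first alternative fails. Then the vectors $\gamma_{ab}$ and $\gamma_{ab'}$ are always linearly dependent. Assume that $a\in A_e\cap A_f$ with $e\ne f$, and choose
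$b\in A_e\setminus\{a\}$ and $b'\in A_f\setminus\{a\}$. The $e$-coordinate of $\gamma_{ab}$ and the $f$-coordinate of $\gamma_{ab'}$ are nonzero. These two vectors are parallel,
so the $f$-coordinate of $\gamma_{ab}$ is nonzero too, that is, $b\in A_f$.

Every pair in $A_e$ has a nonzero vector $\gamma$, and is linked to $\{a,b\}$ by a chain of intersecting pairs in $A_e$. Its vector is therefore parallel to $\gamma_{ab}$.
The same holds for the pairs in $A_f$. For all other pairs, both the $e$- and the $f$-coordinate vanish. Thus the projections of the vectors $\gamma$ onto these two coordinates lie on one line.
This contradicts the fact that they span $\R^E$.
\end{proof}

\begin{defn}
A simple set of $N+j$ vectors in $\R^N$ is \emph{split} if there are $j$ mutually orthogonal planes such that the set consists of a minimal scalable triple
for each plane and an orthonormal basis of the orthogonal complement of their sum.
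\end{defn}

Split sets are minimal scalable sets, and they exist only for $2j\le N$.

\begin{prop}\label{p:split}
Let $\Phi\subset\R^N$ be a simple set with $M$ vectors and let $j\ge0$. Then $\Phi$ has only $O(M^{N/2+2j-1/2})$ scalable subsets with $N+j$ elements that are not split.
If $2j\le N$, the number of split subsets with $N+j$ elements is at most $M^{3j}\,b(M,N-2j)\le M^{N/2+2j}$.
\end{prop}

\begin{proof}
The second claim follows by choosing the $j$ triples first and applying Corollary~\ref{c:count}. For the first claim we may assume $j\ge1$. We begin with the minimal subsets $\Psi$,
and we fix $B$ and $E$ as above for each of them.

\smallskip\noindent
\emph{Case 1: Some determining set $\Gamma$ contains two intersecting pairs.} The union $T$ of the pairs in $\Gamma$ has $\tau\le2j-1$ elements. For given $\tau$ there are
$O(M^{j+\tau})$ choices for $E$ and $\Gamma$. By Lemma~\ref{l:weights}(i), there are then at most $N^j$ choices for $K$. By \eqref{e:orth}, the set $B\setminus T$ is an orthogonal basis of the
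orthogonal complement of $T$, both with respect to the inner product $\ip{K^{-1}x}{y}$. Corollary~\ref{c:count} leaves at most $M^{(N-\tau)/2}$ choices for it. In total we get
$O(M^{N/2+j+\tau/2})=O(M^{N/2+2j-1/2})$ subsets.

\smallskip\noindent
\emph{Case 2: The sets $A_e$ are pairwise disjoint.} The spans of the sets $A_e\cup\{e\}$ and of the remaining single vectors of $B$ form a direct sum. By Lemma~\ref{l:minimal}(ii) they are mutually
orthogonal, and $\Psi$ is split if $\#A_e=2$ for all $e$. So assume that $\#A_{e_0}\ge3$ for some $e_0\in E$.

As $E$ is orthonormal, $K^{-1}=\Id+\sum_e\kappa_e\,ee^T$ with $\kappa_e=c_e/(1-c_e)>0$. For $a\in A_e$, equation \eqref{e:alpha} gives $(1+\kappa_e)\ip ae=\alpha_{ae}/c_a\ne0$. Hence \eqref{e:orth} yields
\begin{equation}\label{e:kappa}
\kappa_e=-\frac{\ip ab}{\ip ae\ip be}\qquad\text{for all distinct }a,b\in A_e.
\end{equation}
Choose each $e\ne e_0$ together with two vectors of $A_e$, and choose $e_0$ together with one vector $a_0\in A_{e_0}$. There are at most $M^{3j-1}$ ways to do so, and by \eqref{e:kappa} this determines
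$\kappa_e$ for all $e\ne e_0$. For $\kappa>0$ put
$$
\Phi_\kappa=\big\{b\in\Phi:\ \ip b{e_0}\ne0,\ \ \ip{a_0}b+\kappa\ip{a_0}{e_0}\ip b{e_0}=0\big\}.
$$
These sets are pairwise disjoint. If $\kappa_{e_0}=\kappa$, then $K$ is determined. The $d=N-2j+1$ vectors of $B$ not yet chosen then form an orthogonal basis, with respect to $K^{-1}$, of a determined subspace.
At least two of them belong to $A_{e_0}$ and hence, by \eqref{e:kappa}, to $\Phi_\kappa$. By Corollary~\ref{c:count}, the number of ways to complete $B$ is at most
$$
\sum_\kappa2\,\#\Phi_\kappa\,M^{d/2-1}\le2M^{d/2}.
$$
This gives at most $2M^{3j-1+d/2}=2M^{N/2+2j-1/2}$ subsets.

\smallskip
By Lemma~\ref{l:weights}(ii), the two cases cover all minimal subsets. In particular, for every $i\ge0$ there are $O(M^{N/2+2i})$ minimal scalable subsets with $N+i$ elements.
A scalable subset with $N+j$ elements that is not minimal contains one of these with $i<j$. So there are $\sum_{i<j}O(M^{N/2+2i}M^{j-i})=O(M^{N/2+2j-1})$ such subsets.
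\end{proof}

\subsection{Counting Split Subframes in Even Dimensions}

We need an elementary inequality.

\begin{lem}\label{l:means}
Let $0\le j\le n$, and let $y_1,\dots,y_n\ge0$ have arithmetic mean $\bar y$. Then
$$
\sum_{J\subset[n],\ \#J=j}\ \prod_{a\in J}y_a^3\prod_{a\notin J}y_a\;\le\;\binom nj\,\bar y^{\,n+2j}.
$$
\end{lem}

\begin{proof}
Keep all variables but two fixed, and let these two have fixed sum $\sigma$ and variable product $p\in[0,\sigma^2/4]$. The left-hand side then has the form
$p\,\big(C_0+C_1(\sigma^2-2p)+C_2p^2\big)$ with $C_0,C_1,C_2\ge0$. Its derivative $C_0+C_1(\sigma^2-4p)+3C_2p^2$ is nonnegative. So replacing two variables by their mean does not decrease the left-hand side.
Among the maximizers with given $\bar y$, one with least $\sum y_a^2$ therefore has all coordinates equal.
\end{proof}

The next proof combines Proposition~\ref{p:det} with the weight-shifting argument that Motzkin and Straus \cite{ms} used for Tur\'an's theorem.

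\begin{prop}\label{p:constant}
Let $N=2n$ and $0\le j\le n$. A simple set $\Phi\subset\R^N$ with $M$ vectors has at most
$$
\binom nj3^{-j}(M/N)^{n+2j}+O(M^{n+2j-1/4})
$$
split subsets with $N+j$ elements.
\end{prop}

\begin{proof}
Let $M$ be large. For a plane $\Pi$ put $q_\Pi=\#(\Phi\cap\Pi)$, and call $\Pi$ \emph{heavy} if $q_\Pi\ge M^{3/4}$. Two planes share at most one vector of $\Phi$, so any $h$ heavy planes
contain at least $hM^{3/4}-\binom h2$ vectors. For $h=\lceil2M^{1/4}\rceil$ this exceeds $M$. Hence there are at most $2M^{1/4}$ heavy planes, and at most $2M^{1/2}$ vectors lie in more than one of them.
If $L$ is the set of vectors of $\Phi$ in no heavy plane, then
\begin{equation}\label{e:mass}
\#L+\sum_{\Pi\text{ heavy}}q_\Pi\le M':=M+2M^{1/2}.
\end{equation}

\smallskip\noindent
\emph{Step 1: Negligible subsets.} A split subset consists of $j$ triples and an orthonormal basis $B$ of the orthogonal complement $W$ of their span, where $\dim W=2(n-j)$. We show that each of the following
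three conditions holds for only $O(M^{n+2j-1/4})$ split subsets.

(a) \emph{Some triple spans a plane that is not heavy.} There are at most $M^2M^{3/4}$ such triples. The other triples can be chosen in at most $M^{3(j-1)}$ ways, and $B$ in at most $M^{n-j}$ ways.

(b) \emph{Some vector of $B$ lies in two heavy planes.} Fix the triples, which can be done in at most $M^{3j}$ ways. Corollary~\ref{c:count} with $k=1$ and $\#A\le2M^{1/2}$ leaves $O(M^{n-j-1/4})$ choices for $B$.

(c) \emph{Some heavy plane $\Pi$ contains exactly one vector $v$ of $B$.} Fix the triples and $\Pi$, which can be done in at most $2M^{3j+1/4}$ ways. It suffices to show that at most $2M^{n-j-1/2}$ choices remain for $B$.
If $\Pi\not\subset W$, then $v$ spans $\Pi\cap W$ and is determined, so the claim follows from Corollary~\ref{c:count} applied to $W\cap v^\perp$.

Now let $\Pi\subset W$. The line $\Pi\cap v^\perp$ lies in the span of $B\setminus\{v\}$ but contains no vector of $B$. Hence it is non-orthogonal to at least two vectors of $B\setminus\{v\}$. These belong to
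$$
\Phi_v=\{x\in\Phi:\ x\perp v,\ x\not\perp\Pi\}.
$$
The sets $\Phi_v$, $v\in\Phi\cap\Pi$, are pairwise disjoint, since two of these vectors $v$ span $\Pi$. By Corollary~\ref{c:count} with $k=2$, applied to $W\cap v^\perp$, the number of choices for $B$ is at most
$\sum_v2\,\#\Phi_v\,M^{n-j-3/2}\le2M^{n-j-1/2}$.

\smallskip\noindent
\emph{Step 2: A polynomial bound.} Consider a split subset for which (a), (b) and (c) all fail. Its triples span a family $\calJ$ of $j$ heavy planes. The set $B\setminus L$ is a union of disjoint pairs, which span a further family
$\calK$ of heavy planes. The planes in $\calJ\cup\calK$ are mutually orthogonal, and $B\cap L$ is an orthonormal basis of the orthogonal complement of their sum. Let $\ell(\calJ\cup\calK)$ be the number of orthonormal bases of this complement
contained in $L$. Put $x_\Pi=q_\Pi/2$. By Lemma~\ref{l:plane}, the number of subsets under consideration is at most
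$$
Q(x)=\sum_{\calJ,\calK}\ell(\calJ\cup\calK)\prod_{\Pi\in\calJ}\frac{x_\Pi^3}3\prod_{\Pi\in\calK}x_\Pi .
$$
The sum runs over disjoint families $\calJ,\calK$ of heavy planes with $\#\calJ=j$ whose union consists of mutually orthogonal planes.

We now treat the $x_\Pi$ as nonnegative variables and keep the coefficients of $Q$ fixed. If $\Pi$ and $\Pi'$ are distinct and not orthogonal, no monomial of $Q$ contains both $x_\Pi$ and $x_{\Pi'}$. So $Q$ is convex along the segment
on which $x_\Pi+x_{\Pi'}$ and all other variables are constant. We can thus make one of the two variables zero without decreasing $Q$ or changing $\sum x_\Pi$. After finitely many such steps, the planes with $x_\Pi>0$ are mutually orthogonal.
Call them $\Pi_1,\dots,\Pi_r$ and their variables $x_1,\dots,x_r$. Complete them to an orthogonal decomposition $\R^N=\Pi_1\oplus\dots\oplus\Pi_n$, put $x_a=0$ for $a>r$, and define
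$$
y_a=x_a+\frac12\sum_{v\in L}\|P_{\Pi_a}v\|^2,\qquad a\in[n].
$$
By \eqref{e:mass}, $y_1+\dots+y_n\le M'/2$.

\smallskip\noindent
\emph{Step 3: The determinant inequality.} Fix $\calJ=\{\Pi_a:a\in J\}$ with $J\subset[r]$ and $\#J=j$, and let $W$ be the sum of the planes $\Pi_a$, $a\in[n]\setminus J$. Give weight $1$ to each vector in $L\cap W$. For each
$a\in[r]\setminus J$, add an orthonormal basis of $\Pi_a$ and give both of its vectors the weight $\sqrt{x_a}$. The resulting set is simple because $L$ avoids the heavy planes. By Proposition~\ref{p:det},
$$
\sum_{\calK}\ell(\calJ\cup\calK)\prod_{\Pi\in\calK}x_\Pi\le\sqrt{\det S},\qquad
S=\sum_{a\notin J}x_aP_{\Pi_a}+\sum_{v\in L\cap W}vv^T,
$$
where $S$ acts on $W$. Write $S$ in a basis of $W$ made of orthonormal bases of the planes $\Pi_a$. The two diagonal entries belonging to $\Pi_a$ have sum at most $2y_a$, and so their product is at most $y_a^2$. Hadamard's inequality gives
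$\sqrt{\det S}\le\prod_{a\notin J}y_a$. Since $x_a\le y_a$, Lemma~\ref{l:means} now yields
$$
Q(x)\le3^{-j}\sum_{\#J=j}\ \prod_{a\in J}y_a^3\prod_{a\notin J}y_a\le\binom nj3^{-j}\Big(\frac{M'}N\Big)^{n+2j}.
$$
As $M'=M(1+O(M^{-1/2}))$, the proposition follows.
\end{proof}

\subsection{Constructions}

For a Borel probability measure $\mu$ on the unit sphere of $\R^N$, let $p_m(\mu)$ be the probability that $m$ independent samples from $\mu$ form a scalable frame. If $\mu$ has no atoms, then $M$ samples are almost surely pairwise non-parallel,
and the expected number of scalable $m$-element subsets is $\binom Mmp_m(\mu)$. Hence
\begin{equation}\label{e:sample}
\binom Mm\,p_m(\mu)\le s(M,N,m)\qquad\text{for non-atomic }\mu.
\end{equation}

\begin{lem}\label{l:curves}
Let $N\ge2$. There is a measure $\mu_N$ which vanishes on all hyperplanes of $\R^N$ and satisfies $p_{2N-1}(\mu_N)>0$. There is also a non-atomic measure $\mu$ with $p_m(\mu)>0$ for all $m\ge3N/2$.
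\end{lem}

\begin{proof}
The homogeneous polynomials of degree $N-1$ in $\cos\theta$ and $\sin\theta$ form an $N$-dimensional subspace of $L^2([0,\pi],d\theta/\pi)$. Let $g_1,\dots,g_N$ be an orthonormal basis of it, and let $g=(g_1,\dots,g_N)^T$, which vanishes nowhere.
Let $\mu_N$ be the distribution of $g(\theta)/\|g(\theta)\|$ for uniform $\theta\in[0,\pi]$. A nonzero linear combination of the $g_i$ has finitely many zeros in $[0,\pi]$, so $\mu_N$ vanishes on hyperplanes.

The entries of $gg^T$ are trigonometric polynomials of degree at most $N-1$ in $2\theta$. For any nodes $\theta_1,\dots,\theta_{2N-1}$ that are distinct modulo $\pi$, interpolation gives unique numbers $c_i$ such that $\sum_ic_if(\theta_i)$ is the mean value of $f$
for all such polynomials $f$. In particular, $\sum_ic_i\,g(\theta_i)g(\theta_i)^T=\Id$. The $c_i$ depend continuously on the nodes, and they equal $1/(2N-1)$ for equally spaced nodes. So they are positive on a nonempty open set of nodes, and $p_{2N-1}(\mu_N)>0$.

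For the second claim, write $\R^N$ as an orthogonal sum of planes and, if $N$ is odd, one subspace of dimension three. Let $\mu$ be the average of copies of $\mu_2$ on the planes and of $\mu_3$ on the three-dimensional summand. With positive probability, $\lceil3N/2\rceil$ samples
consist of a scalable triple for each plane and, for odd $N$, five scalable vectors for the remaining summand. Further samples do not destroy scalability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) The upper bound follows from Propositions~\ref{p:split} and~\ref{p:constant}. For the lower bound let $k=\lfloor M/N\rfloor$. In each of $N/2$ mutually orthogonal planes, take unit vectors on $2k$ equally spaced lines, and add further vectors to reach a simple set of size $M$.
By Lemma~\ref{l:plane}, the number of split subsets with $N+j$ elements is at least
$$
\binom{N/2}j\Big(\frac{k^3}3+O(k^2)\Big)^jk^{N/2-j}.
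$$

(ii) Let $d=N-2j$, which is odd. Theorem~\ref{t:onb} gives $b(M,d)\le M^{d/2}$. One vector together with equally spaced lines in $(d-1)/2$ orthogonal planes gives $b(M,d)\gtrsim M^{(d-1)/2}$. Hence the error term in Proposition~\ref{p:split} is $O(M^{3j}b(M,d))$, and the upper bound follows.

For the lower bound, note that $b(\lfloor M/2\rfloor,d)\gtrsim b(M,d)$. Indeed, if an extremal set has more than $M/2$ elements, then a random subset of size $\lfloor M/2\rfloor$ contains any given basis with probability at least $3^{-d}$ for large $M$.
Place an extremal set for $b(\lfloor M/2\rfloor,d)$ in a $d$-dimensional subspace. If $j\ge1$, divide the orthogonal complement into $j$ orthogonal planes and take $2\lfloor M/(4j)\rfloor$ equally spaced lines in each. By Lemma~\ref{l:plane}, this produces $\gtrsim M^{3j}b(M,d)$ split subsets.
The remaining claims of (ii) follow from the bounds on $b(M,d)$ and from $b(M,1)=1$.

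(iii) The upper bound is trivial, and the lower bound follows from \eqref{e:sample} and Lemma~\ref{l:curves}.

Finally, the lower bounds in (i) and (ii) count only split subsets, and these are minimal.
\end{proof}

\begin{rem}
For odd $d\ge3$ we have not determined the order of $b(M,d)$. By Theorem~\ref{t:main}(ii), this is the only obstacle to knowing the order of $s(M,N,m)$ for all $N$ and $m$.
\end{rem}

\section{Scalability of Random Frames}\label{sec:random}

For the uniform distribution on the sphere, $p_m$ is positive exactly when $m\ge N(N+1)/2$ \cite{ckopw}. The next theorem shows how much of this lower bound remains under weaker assumptions on the distribution.
For $N=2$, part (ii) is the familiar bound $1/4$ for the probability that a random triangle contains the origin; see \cite{ww}.

\begin{thm}\label{t:random}
Let $N\ge2$, and let $\mu$ range over the Borel probability measures on the unit sphere of $\R^N$.
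\begin{enumerate}
\item[{\rm(i)}] There is a non-atomic $\mu$ with $p_m(\mu)>0$ if and only if $m\ge3N/2$.
\item[{\rm(ii)}] If $N$ is even and $m=3N/2$, then the maximum of $p_m(\mu)$ over non-atomic $\mu$ equals $m!\,3^{-N/2}N^{-m}$.
\item[{\rm(iii)}] There is a $\mu$ which vanishes on all hyperplanes and has $p_m(\mu)>0$ if and only if $m\ge2N-1$.
\end{enumerate}
\end{thm}

For part (iii) we need a variant of Proposition~\ref{p:split} for frames of \emph{full spark}, that is, frames in which any $N$ vectors are linearly independent.

\begin{lem}\label{l:spark}
Let $\Phi\subset\R^N$ be a simple full spark frame with $M$ vectors, and let $0\le j\le N-2$. Then $s_{N+j}(\Phi)=O(M^{2j+1})$.
\end{lem}

\begin{proof}
Let $\Psi\subset\Phi$ be a minimal scalable set with $N+j$ elements, and use the notation of Subsection~\ref{ss:split}. Choose a set $T=\{a,b_1,\dots,b_j\}$ of $j+1$ vectors in $B$. Since $\Phi$ has full spark, all $\alpha_{ae}$ are nonzero.
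Moreover, $E\cup(B\setminus\{b_1,\dots,b_j\})$ is a basis, so the $j\times j$ matrix $(\alpha_{b_ie})$ is invertible. Hence the pairs $\{a,b_i\}$, $i\in[j]$, form a determining set.

There are at most $M^{2j+1}$ choices for $E,a,b_1,\dots,b_j$, and then at most $N^j$ choices for $K$ by Lemma~\ref{l:weights}(i). By \eqref{e:orth}, the set $B\setminus T$ lies in a subspace of dimension $N-j-1$ determined by $K$ and $T$.
This subspace contains at most $N-j-1$ vectors of $\Phi$, so $B\setminus T$ is determined. Thus there are $O(M^{2j+1})$ minimal scalable subsets with $N+j$ elements, and
$$
s_{N+j}(\Phi)\le\sum_{i\le j}O(M^{2i+1}M^{j-i})=O(M^{2j+1}).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:random}]
The existence claims in (i) and (iii) follow from Lemma~\ref{l:curves}, and $p_m(\mu)=0$ for $m<N$.

(i) If $N\le m<3N/2$, then $s(M,N,m)=o(M^m)$ by Theorem~\ref{t:main}. Letting $M\to\infty$ in \eqref{e:sample} gives $p_m(\mu)=0$ for every non-atomic $\mu$.

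(ii) The upper bound follows in the same way from Theorem~\ref{t:main}(i) with $j=N/2$. Let $n=N/2$, and let $\mu$ be uniform on the union of $n$ mutually orthogonal great circles. Each circle receives exactly three of the $m=3n$ samples with probability $m!\,6^{-n}n^{-m}$.
Three uniform points on a circle have the origin in their convex hull with probability $1/4$, so each triple is scalable for its plane with that probability. Therefore
$$
p_m(\mu)\ge m!\,24^{-n}n^{-m}=m!\,3^{-n}N^{-m}.
$$

(iii) If $\mu$ vanishes on hyperplanes, then $M\ge N$ samples almost surely form a simple full spark frame. For $m=N+j$ with $0\le j\le N-2$, Lemma~\ref{l:spark} gives $\binom Mmp_m(\mu)=O(M^{2j+1})$. Since $2j+1<m$, it follows that $p_m(\mu)=0$.
\end{proof}

\end{document}
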